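\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\AV}{\mathrm{AVaR}_{\tau}}
\newcommand{\eps}{\varepsilon}

\title{Risk Aversion in Total Cost Markov Decision Processes:\\
Approximating the Optimal AVaR Risk Premium in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that computes near-optimal policies for the average
value at risk (AVaR) of the total cost in a finite Markov decision process.
Carpin, Chow, and Pavone approximated this problem by imposing a timeout,
assuming that costs are positive and that every policy terminates. The timeout
may have to be exponentially long, and the exact algorithms found since then
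take exponential time. Our algorithm runs in time polynomial in the input
length and in $1/\eps$. Its error is at most $\eps$ times the optimal risk
premium, that is, the optimal AVaR minus the optimal expected cost. Costs may
have either sign, and all data, including the confidence level, are written in
binary. The only hypothesis is that the optimal expected cost is finite. The
method also approximates the least probability of missing a deadline, without
relaxing the deadline.
\end{abstract}

\section{Introduction}
A Markov decision process (MDP) with the total cost criterion models a mission
that accumulates cost until it ends, at a time not known in advance. When the
mission is carried out only once, a low mean cost may be of little comfort.
One may then minimize the average value at risk $\AV$, also called conditional
value at risk, which is the mean of the worst $1-\tau$ fraction of outcomes.
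Good policies for this objective depend on the cost accumulated so far, and
that quantity is unbounded.

Carpin, Chow, and Pavone \cite{CCP} dealt with this difficulty by stopping the
process after $d$ steps. Let $V^*$ be the optimal AVaR and $V_d$ the optimal
AVaR of the stopped process. Their main theorem states that, if costs are
positive and every policy terminates,
\begin{equation}\label{eq:old}
V_d\le V^*\le V_d+\frac{n\overline K}{1-\tau}\,
\frac{(1-\gamma)^{\lfloor (d+1)/n\rfloor}}{\gamma}.
\end{equation}
Here $n$ is the number of states, $\overline K$ is the largest cost, and
$\gamma$ is the least positive probability of a simple path to the absorbing
state. Since $\gamma$ can be exponentially small, \eqref{eq:old} leads to
programs of exponential size.

We replace \eqref{eq:old} with a bound that can be achieved in polynomial
time. Let $C$ be the total cost and $J^*$ the optimal expected cost. In time
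polynomial in the input length and $1/\eps$, we compute a policy $\hat\pi$ and
a number $\hat V$ such that
\begin{equation}\label{eq:main}
V^*\le \AV^{\hat\pi}(C)\le \hat V\le V^*+\eps\,(V^*-J^*).
\end{equation}
We call $V^*-J^*$ the optimal \emph{risk premium}. This result
(Theorem~\ref{thm:main}) goes beyond earlier work in three respects.
\begin{itemize}
\item The running time is polylogarithmic in the mission duration, the size of
the costs, and $1/(1-\tau)$.
\item Both assumptions of \cite{CCP} are removed. Costs may be zero or
negative, and some policies may fail to terminate.
\item The error is relative to the risk premium, with no additive term. For
nonnegative costs this implies $\hat V\le(1+\eps)V^*$, and it can be
exponentially sharper.
\end{itemize}

Section~\ref{sec:related} reviews the literature, and
Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the problem.
Section~\ref{sec:approx} introduces a surrogate problem and proves a
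discretization bound for it. Section~\ref{sec:alg} gives the algorithm and
proves \eqref{eq:main}. Examples and conclusions follow in
Sections~\ref{sec:examples} and~\ref{sec:concl}.

\section{Related Work}\label{sec:related}
B\"auerle and Ott \cite{BO} minimize AVaR by adding the accumulated cost to the
state. Haskell and Jain \cite{HJ} combine this augmentation with occupancy
measures, and \cite{CCP} carries their approach over to total costs. Recent
discretization bounds for the discounted case appear in \cite{Muni}.

The strongest algorithms we know for total costs are exact and require
nonnegative costs. Meggendorfer \cite{Meg} gives two for our objective, and
Piribauer and Baier \cite{PB20} also optimize the conditional value at risk of
nonnegative accumulated weights. All take exponential time. With weights of
both signs, the exact threshold problem is at least as hard as the Positivity
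problem for linear recurrences \cite{PB24}. In that setting the related partial
expectation can be approximated in time exponential in the size of the MDP
\cite{PB19}. Halman et al.\ \cite{Hal} give fully polynomial approximation
schemes for monotone stochastic dynamic programs. These proceed backward one
stage at a time, so they need a horizon of polynomial length. We have found no
earlier polynomial-time algorithm with the guarantee \eqref{eq:main}.

Several of our ingredients are borrowed. From \cite{Hal} we take the fact that
a bounded monotone function can grow by a factor $1+\eta$ only a few times.
Refining a solution over halving scales is standard in network optimization
\cite{Gab}. Comparing two control problems by smoothing is in the spirit of
Krylov \cite{Kry}. Occupancy measures are tested against polynomials in
\cite{Las}, and sums of uniform variables are the classical dither of
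quantization theory \cite{GrS}. We also use potential shaping \cite{Ng}, a small
charge per step \cite{BY}, and the correspondence between policies and
occupancy measures \cite{Alt}. What is new is a discretization whose size
depends on the horizon only through logarithms (Theorem~\ref{thm:sub}), and a
refinement that converts its error in the accumulated cost into a relative
error in the value (Theorem~\ref{thm:sur}).

\section{Preliminaries}\label{sec:prelim}
\subsection{Risk}
Fix $\tau\in(0,1)$ and write $\alpha=1-\tau$. For an integrable random variable
$Y$,
\begin{equation}\label{eq:RU}
\AV(Y)=\min_{s\in\mathbb R}\Big\{s+\frac1\alpha\E(Y-s)^+\Big\},
\end{equation}
and the minimum is attained at
$\mathrm{VaR}_\tau(Y)=\inf\{s:\Pr[Y\le s]\ge\tau\}$ \cite{RU}. AVaR is at least
the mean, and it commutes with translations and positive scalings. We will use
that
\begin{equation}\label{eq:pos}
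\E Y\ge0\quad\Longrightarrow\quad \AV(Y)\ge\tau\,\E Y^+.
\end{equation}
To see this, let $\Theta=1+\tau(\mathbf 1_{Y>0}-\Pr[Y>0])$. Then $\E\Theta=1$ and
$0\le\Theta\le1/\alpha$, so for every $s$,
\[
\tau\,\E Y^+\le\E[\Theta Y]=s+\E[\Theta(Y-s)]\le s+\E(Y-s)^+/\alpha.
\]

\subsection{Total Cost Markov Decision Processes}
An MDP $\mathcal M$ has a set $X=X^T\cup\{x_M\}$ of $n$ states, where $x_M$ is
absorbing. Each $x\in X^T$ has a finite action set $U(x)$, and $\mathcal K$ is
the set of pairs $(x,u)$ with $x\in X^T$ and $u\in U(x)$. The transition
probabilities $P(y|x,u)$ and the costs $c(x,u)$ are rational. After scaling, we
take the costs to be integers of either sign. We fix an initial state
$x_0\in X^T$; an initial distribution can be modeled by one extra state.

Policies may use the history and private randomness. Let $T$ be the time at
which $x_M$ is reached, and let $C=\sum_{t<T}c(x_t,u_t)$. A policy is
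\emph{proper} from $x$ if $\E_xT<\infty$, and \emph{simple} if it is
deterministic and stationary. Let $J(x)$ be the infimum of $\E_xC$ over policies
proper from $x$, and put $J^*=J(x_0)$. We use two known facts
\cite[Theorem~5, Corollary~11, and Section~4]{GS}.
\begin{itemize}
\item[(F1)] The vector of expected state--action counts of a policy proper from
$x$ is a convex combination of those of simple policies proper from $x$, plus a
circulation. A circulation is a nonnegative vector whose inflow equals its
outflow at every state of $X^T$.
\item[(F2)] If $J$ is finite everywhere, some simple policy $\pi_J$ is proper
and attains $J(x)$ from every $x$. Both $J$ and $\pi_J$ can be computed in
polynomial time.
\end{itemize}
Summing its balance equations shows that a circulation vanishes on every pair
that can lead to $x_M$ in one step.

Let $p$ be the least positive transition probability, and put
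\[
K=\max\{1,\max|c|\},\qquad H_0=n/p^n,\qquad \Gamma=KH_0 .
\]
From any state it visits, a simple proper policy reaches $x_M$ within $n$ steps
with probability at least $p^n$. Comparison with a geometric variable gives, for
every such policy,
\begin{equation}\label{eq:moments}
\E T\le H_0,\qquad \E|C|\le\Gamma,\qquad \E C^2\le2\Gamma^2 .
\end{equation}

\section{Problem Formulation}\label{sec:problem}
We make a single assumption.

\begin{assumption}[Finite risk-neutral value]\label{ass}
$J(x)$ is finite for every state $x$.
\end{assumption}

It is enough that $J^*$ be finite, which is needed for the risk premium to be
defined. In that case, delete the states that have no proper policy, the actions
that may lead to them, and then the states unreachable from $x_0$. This takes
polynomial time and does not affect proper policies from $x_0$. Each remaining
state is visited with positive probability by some proper policy, so its value
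is finite.

\begin{quote}
\textbf{Risk premium approximation} -- Given $\mathcal M$, a rational
$\tau\in(0,1)$, and $\eps\in(0,1]$, find a proper policy $\hat\pi$ and a number
$\hat V$ satisfying \eqref{eq:main}, where
$V^*=\inf_{\pi\text{ proper}}\AV^\pi(C)$.
\end{quote}
We write $L$ for the binary length of $(\mathcal M,\tau)$ and take $1/\eps$ to
be an integer.

The restriction to proper policies loses nothing in the settings of
\cite{CCP,Meg}. In the first, all policies are proper. With positive costs, as in
the second, an improper policy has infinite mean cost and hence infinite AVaR.

\section{Approximation Strategy}\label{sec:approx}
In place of a timeout, our surrogate problem charges a fee for every step. We
first show that near-optimal policies need only exponential expected time, so a
fee with polynomially many bits is harmless. We then discretize the surrogate
problem.

\subsection{Time needed to reach the absorbing state}
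Define
\[
\xi(x,u,y)=c(x,u)+J(y)-J(x),\qquad a(x,u)=\sum_yP(y|x,u)\,\xi(x,u,y).
\]
Playing $u$ and then $\pi_J$ is a proper policy, so $a\ge0$. Every policy proper
from $x$ satisfies
\begin{equation}\label{eq:adv}
\E_x\sum_{t<T}a(x_t,u_t)=\E_xC-J(x).
\end{equation}
Starting from $x_0$, let $Z_t=\sum_{i<\min(t,T)}\xi(x_i,u_i,x_{i+1})$, so that
$Z_T=C-J^*$. Under a proper policy, $Z_t$ is a submartingale, and $|Z_t|$ is
bounded by a constant times $T$. Optional stopping therefore applies to $Z_t$ and
to $(Z_t-s)^+$.

Call a transition \emph{active} if $\xi\ne0$. Let $T_k$ be the time at which the
$k$th active transition is completed, or $T$ if there are fewer than $k$, with
$T_0=0$. Let $\mathcal M'$ be the MDP obtained by redirecting all active
transitions to $x_M$. Its absorption time is $T_1$.

\begin{lemma}[Size of the premium]\label{lem:gap}
The number $D_0=\inf_{\pi\text{ proper}}\E^\pi Z_{T_1}^+$ is computable in
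polynomial time, and $V^*-J^*\ge\tau D_0$. If $D_0=0$, one can compute in
polynomial time a proper policy with $C=J^*$ almost surely.
\end{lemma}
\begin{proof}
Give the pair $(x,u)$ of $\mathcal M'$ the cost
$\sum_yP(y|x,u)\,\xi(x,u,y)^+$. The expected total cost is then $\E Z_{T_1}^+$.
Proper policies of $\mathcal M$ restrict to proper policies of $\mathcal M'$, and
those of $\mathcal M'$ extend to $\mathcal M$ by switching to $\pi_J$. Hence (F2)
gives $D_0$ and a policy attaining it. By \eqref{eq:pos}, every proper policy
satisfies
\[
\AV(C)-J^*=\AV(Z_T)\ge\tau\,\E Z_T^+\ge\tau\,\E Z_{T_1}^+\ge\tau D_0 .
\]
If $D_0=0$, the computed policy has $Z_{T_1}\le0$ and $\E Z_{T_1}\ge0$. Thus
$Z_{T_1}=0$ almost surely, no active transition occurs, and $Z_T=0$.
\end{proof}

The first half of the next proof is an elementary version of the square function
estimate for martingales \cite{Bur}.

\begin{lemma}[Expected number of stages]\label{lem:time}
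Given a rational $\zeta>0$, one can compute in polynomial time a number $H$ with
the following property. For every proper $\pi$ with $\AV^\pi(C)\le V^*+1$, there
is a policy $\pi'$ such that
\[
\E^{\pi'}T\le H,\qquad
\E^{\pi'}(C-s)^+\le\E^\pi(C-s)^++\zeta\quad\text{for all }s .
\]
\end{lemma}
\begin{proof}
Using $\pi_J$ and $s=0$ in \eqref{eq:RU} gives $V^*\le\Gamma/\alpha$. Also
$|J|\le\Gamma$. By \eqref{eq:pos}, under $\pi$ we have
$\E Z_T^+\le D:=3\Gamma/(\alpha\tau)$. Every stopping time $\theta\le T$ then
satisfies $\E|Z_\theta|\le2\E Z_\theta^+\le2D$. With $Y=8\Gamma D/\zeta$, this gives
\[
\Pr\big[\sup\nolimits_t|Z_t|>Y\big]\le\zeta/(4\Gamma).
\]

Let $\phi(z)=z+\sqrt{1+z^2}$. This function is convex, with $0<\phi'<2$ and
$\phi(z)\le1+2z^+$. On $[-Y,Y]$ it has $\phi''\ge(1+Y)^{-3}$. The terms
\[
\phi(Z_{t+1})-\phi(Z_t)-\phi'(Z_t)(Z_{t+1}-Z_t)
\]
are nonnegative. Since $Z$ is a submartingale, their sum has expectation at most
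$\E\phi(Z_T)-1\le2D$. Let $\xi_0$ be the least nonzero value of $|\xi|$, or $1$ if
there is none. An active transition with both endpoints in $[-Y,Y]$ contributes
at least $\kappa=\xi_0^2/(2(1+Y)^3)$. For $N=\lceil8\Gamma D/(\kappa\zeta)\rceil$,
Markov's inequality yields
\begin{equation}\label{eq:few}
\Pr[T_N<T]\le\frac{\zeta}{4\Gamma}+\frac{2D}{\kappa N}\le\frac{\zeta}{2\Gamma}.
\end{equation}

We build $\pi'$ in $N$ phases, each ending with an active transition or with
absorption. Condition $\pi$ on an event $(x_{T_k},Z_{T_k})=(x,z)$ of positive
probability, where $k<N$ and $x\ne x_M$. Its continuation until $T_{k+1}$ is a
proper policy of $\mathcal M'$ from $x$. The probability that the phase ends with
a given transition $(x',u,y)$ is the expected count of $(x',u)$ times
$P(y|x',u)$. Circulations of $\mathcal M'$ vanish on such pairs. By (F1), a
mixture of simple proper policies of $\mathcal M'$ therefore gives the same law to
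the transition that ends the phase. Let $\pi'$ use this mixture when phase $k$
starts at $(x,z)$.

The process $Z$ changes only at active transitions. By induction,
$(x_{T_k},Z_{T_k})$ has the same law under $\pi$ and $\pi'$ for all $k\le N$. After
$T_N$, let $\pi'$ follow $\pi_J$. By \eqref{eq:moments},
$\E^{\pi'}T\le H:=(N+1)H_0$. Given $T_N<T$, the remaining change of $Z$ has mean
absolute value at most $2\Gamma$. Hence \eqref{eq:few} and optional stopping give
\[
\E^{\pi'}(Z_T-s)^+\le\E^{\pi}(Z_{T_N}-s)^++\zeta\le\E^\pi(Z_T-s)^++\zeta .
\qedhere
\]
\end{proof}

\subsection{Surrogate problem and approximation bounds}
A \emph{surrogate problem} on $\mathcal M$ consists of integer increments $b(x,u)$
with $|b|\le K$, rational fees $r(x,u)\ge1$, and a nondecreasing loss
$\ell:\Z\to[1,\infty)$. A counter starts at $z$ and evolves by
$z_{t+1}=z_t+b(x_t,u_t)$. Define
\[
W^\pi(x,z)=\E^\pi_x\Big[\sum_{t<T}r(x_t,u_t)+\ell(z_T)\Big],\qquad
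W=\inf_\pi W^\pi ,
\]
with $W^\pi=\infty$ for improper $\pi$. These functions are at least $1$ and
nondecreasing in $z$.

A \emph{certified bound} is a function $F:X\times\Z\to\mathbb Q$, nondecreasing in
$z$, together with policies $\pi_{x,z}$ such that $W^{\pi_{x,z}}(x,z)\le F(x,z)$.
Our algorithm repeatedly improves such a bound.

In what follows, $\delta$ denotes a unit point mass, $*$ is convolution in the
counter coordinate, and $\|\cdot\|$ is the $\ell_1$ norm. A \emph{flow} is a
finitely supported function $\rho:\mathcal K\times\Z\to\mathbb R_{\ge0}$, with
components $\rho_{x,u}$. It is a flow \emph{on} $S\subset X^T\times\Z$ if
$\rho_{x,u}(z)=0$ whenever $(x,z)\notin S$. Its inflow minus outflow is
\begin{equation}\label{eq:A}
(A\rho)_y=\sum_{(x,u)\in\mathcal K}P(y|x,u)\,\delta_{b(x,u)}*\rho_{x,u}
-\sum_{u\in U(y)}\rho_{y,u},
\end{equation}
where the second sum is empty for $y=x_M$. For a certified bound $F$ and a
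finitely supported distribution $\mu$ on $X\times\Z$, put
\[
\Phi(\rho,\mu)=\langle r,\rho\rangle+\langle F,(\mu+A\rho)^+\rangle .
\]
No balance equation is imposed. Mass that arrives and does not leave is charged
at the price $F$.

\begin{lemma}[Correspondence of flows and policies]\label{lem:flow}
Let $F$ be a certified bound.
\begin{itemize}
\item[(a)] If $\mu$ is supported on $\{x\}\times[z,\infty)$, every flow $\rho$
defines a policy $\pi$ with $W^\pi(x,z)\le\Phi(\rho,\mu)$.
\item[(b)] Let $S\subset X^T\times\Z$ be finite, let $\lambda\ge1$, and suppose
$F\le\lambda W$ outside $S$. For every $(x,z)$, the infimum of
$\Phi(\rho,\delta_{x,z})$ over flows on $S$ is at most $\lambda W(x,z)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\nu=(\mu+A\rho)^+$ and $o_y=\nu_y+\sum_u\rho_{y,u}$. Write
$\mathrm{in}(\rho)$ for the first sum in \eqref{eq:A}, so that
$o\ge\mu+\mathrm{in}(\rho)$. The policy keeps a register, drawn initially from
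$\mu$ and updated by adding the increments. In state $y$ with register $z'$, it
plays $u$ with probability $\rho_{y,u}(z')/o_y(z')$, where $0/0=0$. With the
remaining probability it hands control over to $\pi_{y,z'}$ for good.

Let $N_j$ give the expected number of visits to each point $(y,z')$ at times
$t<j$, up to and including the handover. Then $N_0=0$, and $N_j\le o$ implies
$N_{j+1}\le\mu+\mathrm{in}(\rho)\le o$. Thus the expected action counts before the
handover are at most $\rho$. In particular the handover occurs almost surely, and
its law is at most $\nu$. The register is never below the true counter started at
$z$. Monotonicity gives
$W^\pi(x,z)\le\langle r,\rho\rangle+\langle F,\nu\rangle$.

(b) Take $\pi$ with $W^\pi(x,z)<\infty$, and let $\theta$ be the first time that
$(x_t,z_t)\notin S$. Let $\rho$ be the expected action counts before $\theta$. Then
$\delta_{x,z}+A\rho$ is the law of $(x_\theta,z_\theta)$, and
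\[
\Phi(\rho,\delta_{x,z})
\le\lambda\,\E^\pi\Big[\sum_{t<\theta}r(x_t,u_t)+W(x_\theta,z_\theta)\Big]
\le\lambda W^\pi(x,z).\qedhere
\]
\end{proof}

The set $S$ may be exponentially large, so we pass to a grid $h\Z$. Rounding the
increments would cause an error at each of exponentially many steps. Instead, we
interpolate them to a high order $m$. For positive integers $h,m$ and an integer
$b=qh+j$ with $0\le j<h$, define
\[
\iota_b=\delta_{qh}*\sum_{k=0}^{m-1}\binom{j/h}{k}(\delta_h-\delta_0)^{*k}.
\]
This is a signed measure on $h\Z$. Define $A_h$ and $\Phi_h$ like $A$ and $\Phi$,
with $\iota_{b(x,u)}$ in place of $\delta_{b(x,u)}$. Because of the negative weights,
$A_h$ does not describe an MDP. After smoothing, however, it is very close to $A$.

Let $w=8mh$. Let $g$ be the law of the sum of $m$ independent variables, each
uniform on $\{-w+1,\dots,0\}$. Its support lies in $[-8m^2h,0]$.

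\begin{lemma}[Interpolation error]\label{lem:interp}
For every integer $b$, $\|g*(\delta_b-\iota_b)\|\le2^{-m}$. Consequently
$\|g*(A-A_h)\rho\|\le2^{-m}\|\rho\|$ for every flow $\rho$.
\end{lemma}
\begin{proof}
The function $\psi=\delta_b-\iota_b$ is supported in $I=\{qh,\dots,qh+mh-1\}$. Since
$|\binom tk|\le1$ for $t\in[0,1]$, we have $\|\psi\|\le2^m$. By Newton's
interpolation formula, $\sum_z\psi(z)f(z)=0$ for every polynomial $f$ of degree less
than $m$.

Let $\psi_1(z)=\sum_{z'\le z}\psi(z')$. Since $\psi$ sums to zero, $\psi_1$ is
supported in $I$. Moreover $\|\psi_1\|\le mh\|\psi\|$ and
$\psi=(\delta_0-\delta_1)*\psi_1$. The identity
\[
\sum_z\psi(z)f(z)=\sum_z\psi_1(z)\big(f(z)-f(z+1)\big)
\]
shows that $\psi_1$ annihilates polynomials of degree less than $m-1$. After $m$
such steps, $\psi=(\delta_0-\delta_1)^{*m}*\psi_m$ with $\|\psi_m\|\le(2mh)^m$.
Convolving $\delta_0-\delta_1$ with one uniform factor of $g$ gives a function of
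norm $2/w$. Therefore $\|g*\psi\|\le(2/w)^m(2mh)^m=2^{-m}$.
\end{proof}

Let $Q$ be the linear map that moves the mass at counter value $z$ to
$h\lfloor z/h\rfloor$. For a finite set $S$, let
\[
S_h=\big\{(y,h\lfloor(z'-j)/h\rfloor):(y,z')\in S,\ 0\le j\le8m^2h\big\}.
\]
The \emph{coarse program} at $(x,z)$ is
\begin{equation}\label{eq:LP}
v=\min\{\Phi_h(\rho,\mu):\rho\text{ a flow on }S_h\},\qquad\mu=Q(g*\delta_{x,z}).
\end{equation}
This is a finite linear program: minimize
$\langle r,\rho\rangle+\langle F,\nu\rangle$ subject to $\nu\ge\mu+A_h\rho$ and
$\rho,\nu\ge0$. It is feasible and bounded below, so the minimum is attained.

\begin{theorem}[Suboptimality of the coarse program]\label{thm:sub}
Let $F,S,\lambda$ be as in Lemma~\ref{lem:flow}(b). Let $\bar z$ be at least $z$ and
at least every counter value in $S$. Suppose that $F(y,\bar z+K+mh)\le\eta2^m$ for
all $y\in X$. Then a solution of \eqref{eq:LP} defines a policy $\pi$ with
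\[
W^\pi(x,z-17m^2h)\le(1+\eta)v\le(1+\eta)^2\lambda W(x,z).
\]
\end{theorem}
\begin{proof}
Let $\rho$ be any flow and $\mu'$ any finitely supported distribution, both with
counter values at most $\bar z$. Convolution with $g$ commutes with $A$ and $A_h$, so
\[
g*\mu'+A(g*\rho)=g*(\mu'+A_h\rho)+g*(A-A_h)\rho .
\]
The positive part of the first term on the right is at most
$g*\big((\mu'+A_h\rho)^+\big)$. As $g$ moves mass downward and $F$ is nondecreasing,
its price is at most $\langle F,(\mu'+A_h\rho)^+\rangle$. The second term has counter
values at most $\bar z+K+mh$. By Lemma~\ref{lem:interp}, the price of its absolute
value is at most $\eta\|\rho\|\le\eta\langle r,\rho\rangle$. Smoothing leaves
$\langle r,\rho\rangle$ unchanged. The same reasoning applies with $A$ and $A_h$
exchanged, and we obtain
\begin{align}
\Phi(g*\rho,g*\mu')&\le(1+\eta)\,\Phi_h(\rho,\mu'),\label{eq:c1}\\
\Phi_h(g*\rho,g*\mu')&\le(1+\eta)\,\Phi(\rho,\mu').\label{eq:c2}
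\end{align}
The map $Q$ commutes with shifts by multiples of $h$, and hence with $A_h$. It is
positive, preserves mass, and moves mass downward. Thus
\begin{equation}\label{eq:c3}
\Phi_h(Q\rho,Q\mu')\le\Phi_h(\rho,\mu').
\end{equation}

If $\rho$ is a flow on $S$, then $Q(g*\rho)$ is a flow on $S_h$. By \eqref{eq:c3} and
\eqref{eq:c2}, $v\le(1+\eta)\Phi(\rho,\delta_{x,z})$. Lemma~\ref{lem:flow}(b) now gives
the right inequality.

For the left inequality, let $\rho$ solve \eqref{eq:LP}. By \eqref{eq:c1},
$\Phi(g*\rho,g*\mu)\le(1+\eta)v$. The distribution $g*\mu$ is supported on
$\{x\}\times[z-17m^2h,z]$, so Lemma~\ref{lem:flow}(a) applies.
\end{proof}

\section{Solution Algorithm}\label{sec:alg}
Theorem~\ref{thm:sub} loses a shift of the counter. The shift matters only where
the bound rises steeply, and a monotone function can do so in only a few places. We
therefore refine the grid in those places alone, and use the current bound as a
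terminal price elsewhere.

\subsection{Solving the surrogate problem}
The algorithm starts from a power of two $R\ge\max\{K,2\}$ and a bound $F_0$ that can
be evaluated in polynomial time. We require that $F_0$ be certified by a single simple
policy $\pi_0$, and that for some $\lambda_0\ge1$,
\begin{equation}\label{eq:init}
F_0\le\lambda_0W\quad\text{outside }X^T\times(-R,R].
\end{equation}
For an accuracy $\eps_1\in(0,1]$, set
\[
\eta=\frac1{\lceil8\log_2R/\eps_1\rceil},\qquad B=\max_{x\in X}F_0(x,3R),\qquad
m=\lceil\log_2(B/\eta)\rceil .
\]
We maintain a table, initially empty, of entries $(x,z,\bar v)$. Each comes with a
policy satisfying $W^\pi(x,z)\le\bar v$. The table defines the certified bound
\begin{equation}\label{eq:F}
F(x,z)=\min\Big(\{F_0(x,z)\}\cup
\{\bar v:(x,z',\bar v)\text{ is an entry and }z'\ge z\}\Big).
\end{equation}
We also maintain disjoint \emph{open blocks} $\{x\}\times(z,z+\sigma]$ of a common
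length $\sigma$. Initially $\sigma=R$, and the open blocks are $\{x\}\times(-R,0]$ and
$\{x\}\times(0,R]$ for $x\in X^T$. While $\sigma\ge34m^2$, perform the following round.
\begin{enumerate}
\item Let $S$ be the union of the open blocks. Split each block into two halves,
replace $\sigma$ by $\sigma/2$, and set $h=\lfloor\sigma/(17m^2)\rfloor$.
\item For each block $\{x\}\times(z,z+\sigma]$, solve \eqref{eq:LP} at $(x,z)$, and
round $(1+\eta)v$ up to a multiple $\bar v$ of $\eta$. When all these programs are
solved, add the entries $(x,z-\sigma,\bar v)$ with the policies of
Theorem~\ref{thm:sub}.
\item Close each block for which the updated bound satisfies
$F(x,z+\sigma)\le(1+\eta)F(x,z-\sigma)$.
\end{enumerate}
Finally, let $S$ be the union of the blocks still open. For every $(x,z)\in S$,
minimize $\Phi(\rho,\delta_{x,z})$ over flows on $S$. Then add the minima as entries,
with the policies of Lemma~\ref{lem:flow}(a).

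\begin{theorem}[Approximation of the surrogate problem]\label{thm:sur}
The algorithm returns a certified bound with
\[
W\le F\le(1+\eps_1)\lambda_0W\quad\text{on }X\times\Z.
\]
Its running time is polynomial in the length of $(\mathcal M,b,r)$, in $\log R$, in
$\log B$, and in $1/\eps_1$. The certifying policies remember one table index and one
integer of $O(\log R)$ bits. Their decision probabilities are computable in polynomial
time.
\end{theorem}
\begin{proof}
\emph{Accuracy.} We claim that after $j$ rounds,
$F\le\lambda_0(1+\eta)^{4j}W$ outside the open blocks. For $j=0$ this is
\eqref{eq:init}. Suppose it holds with factor $\lambda$ at the start of a round. Since
$R+K+mh\le3R$, $F\le F_0$, and $B\le\eta2^m$, Theorem~\ref{thm:sub} applies with
$\bar z=R$. As $17m^2h\le\sigma$, the new entries are valid. Also $(1+\eta)v\ge1$, so
rounding costs a factor of at most $1+\eta$, and $\bar v\le(1+\eta)^3\lambda W(x,z)$. If
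$\{x\}\times(z,z+\sigma]$ is closed in this round, each of its points $(x,z')$ satisfies
\[
F(x,z')\le F(x,z+\sigma)\le(1+\eta)F(x,z-\sigma)\le(1+\eta)\bar v
\le(1+\eta)^4\lambda W(x,z').
\]
At points outside $S$, the bound can only decrease. This proves the claim.

By Lemma~\ref{lem:flow}(b), the final step extends the inequality to the remaining
points without further loss. There are at most $\log_2R$ rounds, and
$(1+\eta)^{4\log_2R}\le e^{\eps_1/2}\le1+\eps_1$.

\emph{Size of the programs.} Fix a state $x$. The intervals $(z-\sigma,z+\sigma]$
tested in step 3 cover each integer at most twice. On $(-\infty,R]$, the function
$\ln F(x,\cdot)$ is nondecreasing with values in $[0,\ln B]$. Hence at most
\[
\frac{2\ln B}{\ln(1+\eta)}\le\frac{4\ln B}{\eta}
\]
blocks of $x$ stay open after any round. Since $\sigma\le34m^2h$, each block contributes
$O(m^2)$ points to $S_h$. Each flow variable affects at most $nm+1$ coordinates of
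$A_h\rho$, and $\mu$ has $O(m^2)$ atoms. In the final step, each block has fewer than
$34m^2$ points. So we solve polynomially many linear programs, each of polynomial
dimension.

\emph{Size of the numbers.} The weights of $\iota_b$ are rationals of polynomial length.
The distribution function of $g$, and thus $\mu$, is computed by inclusion--exclusion:
for $j\ge0$,
\begin{equation}\label{eq:cdf}
g([-j,0])=w^{-m}\sum_{0\le i\le\min(m,\,j/w)}(-1)^i\binom mi\binom{j-iw+m}{m}.
\end{equation}
Every price in a program is either a value of $F_0$ or a multiple of $\eta$ not exceeding
$B$. Bit lengths therefore do not accumulate over the rounds.

\emph{Execution.} The policy of an entry is that of Lemma~\ref{lem:flow}(a). Its
probabilities at a given point are obtained from the stored solution and \eqref{eq:cdf}.
Its register stays in $[-3R,3R]$. At a handover it passes to whichever policy attained
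the minimum in \eqref{eq:F} when its program was solved. That is either $\pi_0$ or the
policy of an entry from an earlier round, and the old register is discarded. There are at
most $1+\log_2R$ handovers.
\end{proof}

\subsection{Minimizing the average value at risk}
We can now prove the main result.

\begin{theorem}[Approximation of the risk premium]\label{thm:main}
Under Assumption~\ref{ass}, a deterministic algorithm computes, in time polynomial in $L$
and $1/\eps$, a rational $\hat V$ and a proper policy $\hat\pi$ such that
\[
V^*\le\AV^{\hat\pi}(C)\le\hat V\le V^*+\eps\,(V^*-J^*).
\]
The policy is randomized and uses polynomially many bits of memory. Its decision
probabilities are computable in polynomial time.
\end{theorem}
\begin{proof}
Compute $D_0$. If $D_0=0$, return $\hat V=J^*$ and the policy of Lemma~\ref{lem:gap},
which is optimal. Otherwise set
\[
\eps_1=\eps/12,\qquad\zeta=\eps\alpha\tau D_0/8,\qquad\Lambda=\lceil(1+H)/\zeta\rceil,
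\]
where $H$ comes from Lemma~\ref{lem:time}. These numbers have polynomial length.

\emph{Choice of surrogate.} Let $\ell(z)=1+\Lambda z^+$. For an integer $s$, define
\[
\begin{array}{lllll}
b=c, & r=1, & z_s=-s, & t_s=0 & \quad\text{if }\tau\ge1/2,\\
b=-c, & r=1+\Lambda a, & z_s=s, & t_s=s-J^* & \quad\text{if }\tau<1/2.
\end{array}
\]
Put $G^\pi(s)=\E^\pi(C-s)^++t_s$. In both cases, every proper policy satisfies
\begin{equation}\label{eq:link}
W^\pi(x_0,z_s)=1+\E^\pi T+\Lambda G^\pi(s).
\end{equation}
In the second case this follows from \eqref{eq:adv} and $(s-C)^+=(C-s)^++s-C$.

\emph{Initial bound.} Apply (F2) to the fees. Let $f(x)$ be the least expected total fee
and $\pi_0$ a simple policy attaining it. Then
\begin{equation}\label{eq:low}
W(x,z)\ge f(x)+1,\qquad W(x,z)\ge\Lambda(z-\Gamma).
\end{equation}
For the second inequality, use $\ell(z)\ge\Lambda z$. It gives $W\ge\Lambda(z+J(x))$ in the
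first case and, by \eqref{eq:adv}, $W\ge\Lambda(z-J(x))$ in the second.

Let $R$ be the least power of two with $\eps_1R\ge\Lambda\Gamma^2+\max f+4\Gamma$. Set
$F_0(x_M,z)=\ell(z)$, and for $x\in X^T$ set
\[
F_0(x,z)=\begin{cases}f(x)+1+\eps_1,&z\le-R,\\
f(x)+1+\Lambda(z^++\Gamma),&z>-R.\end{cases}
\]
This function is nondecreasing in $z$. It is certified by $\pi_0$, by \eqref{eq:moments}
and the inequality $(y-R)^+\le y^2/(4R)$. For $z\le-R$, \eqref{eq:low} gives
$F_0\le(1+\eps_1)W$. The same holds for $z>R$, because there
\[
F_0(x,z)-\Lambda(z-\Gamma)=f(x)+1+2\Lambda\Gamma\le\Lambda(f(x)+3\Gamma)
\le\eps_1\Lambda(z-\Gamma).
\]
So \eqref{eq:init} holds with $\lambda_0=1+\eps_1$, and $\log R$ and $\log B$ are
polynomially bounded. Theorem~\ref{thm:sur} gives a certified bound with
$F\le(1+\eps_1)^2W\le(1+\eps/4)W$.

\emph{Output.} Let
\[
\hat V=\min_{s\in\Z}\Big\{s+\frac1\alpha\Big(\frac{F(x_0,z_s)}{\Lambda}-t_s\Big)\Big\}.
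\]
By \eqref{eq:link} and \eqref{eq:RU}, the expression in braces is at least the AVaR of the
proper policy certifying $F(x_0,z_s)$. In particular it is bounded below by $V^*$. By
\eqref{eq:F}, it is affine on each of polynomially many computable intervals covering $\Z$.
The minimum is therefore found by inspecting their endpoints. Let $\hat\pi$ be the
certifying policy at a minimizer. Then $V^*\le\AV^{\hat\pi}(C)\le\hat V$.

\emph{Upper bound.} Take a proper $\pi$ with $\AV^\pi(C)\le V^*+1$. Let $s$ be its value at
risk, which is an integer. Write
\[
e=\E^\pi(C-s)^+,\qquad\Delta=\AV^\pi(C)-J^*=s-J^*+e/\alpha .
\]
We claim that $G^\pi(s)/\alpha\le2\Delta$. If $\tau\ge1/2$, then $G^\pi(s)=e$, and
$e\ge J^*-s$ gives $\Delta\ge\tau e/\alpha$. If $\tau<1/2$, then
$G^\pi(s)=e+s-J^*\le\Delta$ and $\alpha>1/2$. The claim holds in both cases.

Applying \eqref{eq:link} to the policy $\pi'$ of Lemma~\ref{lem:time} gives
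$W(x_0,z_s)/\Lambda\le G^\pi(s)+2\zeta$. Hence
$F(x_0,z_s)/\Lambda\le(1+\eps/4)G^\pi(s)+4\zeta$, and
\[
\hat V\le\AV^\pi(C)+\frac{\eps\,G^\pi(s)}{4\alpha}+\frac{4\zeta}{\alpha}
\le\AV^\pi(C)+\frac\eps2\Delta+\frac\eps2\tau D_0 .
\]
By Lemma~\ref{lem:gap}, $\tau D_0\le V^*-J^*$. Letting $\AV^\pi(C)$ tend to $V^*$ completes
the proof.
\end{proof}

\section{Examples}\label{sec:examples}
The examples below are analytical; we report no numerical experiments.

\emph{Long missions.} Take one transient state with unit cost and exit probability
$2^{-k}$. Then $V^*\ge2^k$, while a timeout $d$ gives $V_d\le d+1$. No sharper analysis of
the timeout in \eqref{eq:old} can therefore give a constant-factor estimate with $d$
polynomial in $k$.

\emph{Fixed costs.} Precede any instance by a single step of cost $2^k$. For fixed $\eps$
and large $k$, the risk-neutral policy has AVaR at most $(1+\eps)V^*$, however risky it is.
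An ordinary multiplicative guarantee then says nothing about risk aversion. The error
allowed by \eqref{eq:main} does not change.

\emph{Deadlines.} The rapid deployment task of \cite{CCP} asks for a small probability of
missing a deadline. Theorem~\ref{thm:sur} treats this objective directly, for costs of
either sign.

\begin{corollary}
Suppose that $x_M$ is reachable from every state under every simple policy. Given an integer
$k$ and rationals $\eps,\zeta\in(0,1]$, one can compute a policy $\hat\pi$ with
\[
\Pr\nolimits^{\hat\pi}[C>k]\le(1+\eps)\inf_\pi\Pr\nolimits^\pi[C>k]+\zeta
\]
in time polynomial in $1/\eps$ and the binary length of the input.
\end{corollary}
\begin{proof}
Under this hypothesis, every policy has $\Pr[T>jn]\le(1-p^n)^j$ \cite[Lemma~1]{CCP}, so
\eqref{eq:moments} holds for all policies. Take $b=c$, $r=1$, and
$\ell(z)=1+\Lambda\mathbf 1_{z>0}$, with $\Lambda=2(1+H_0)/\zeta$. Let $\eps_1=\eps/3$, and
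let $R$ be the least power of two with $\eps_1R\ge\Lambda\Gamma$. Then
$\Lambda\Pr[|C|\ge R]\le\eps_1$ for every policy.

Let $f$ and $\pi_0$ be as in the previous proof, and $F_0(x_M,\cdot)=\ell$. For $x\in X^T$,
let $F_0(x,z)$ equal $f(x)+1+\eps_1$ if $z\le-R$, and $f(x)+1+\Lambda$ otherwise. This bound
is certified by $\pi_0$. Outside $X^T\times(-R,R]$ it satisfies
$F_0\le W+\eps_1\le(1+\eps_1)W$. By Theorem~\ref{thm:sur}, the policy certifying
$F(x_0,-k)$ satisfies
\[
\Lambda\Pr\nolimits^{\hat\pi}[C>k]\le
(1+\eps)\Big(1+H_0+\Lambda\inf_\pi\Pr\nolimits^\pi[C>k]\Big).\qedhere
\]
\end{proof}

\emph{High precision.} In Theorem~\ref{thm:main}, $1/\eps$ cannot be replaced by
$\log(1/\eps)$ unless $\mathrm{FP}=\#\mathrm P$. The argument is a standard counting
reduction; see \cite{HK,AZK} for related hardness results. Let $k,w_1,\dots,w_j$ be positive
integers, and let $Y$ be the sum of a uniformly random subset of the $w_i$. A small acyclic
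Markov chain has total cost $k$ with probability $3/4$ and $Y$ otherwise. For $\tau=1/2$ its
value at risk is $k$, so $V^*=k+\frac12\E(Y-k)^+$. This is a multiple of $2^{-j-1}$, and the
premium is at most $k+\sum_iw_i$. An $\eps$ with polynomially many bits thus determines $V^*$
exactly. Doing so for $k$ and $k+1$ yields $\Pr[Y>k]$, which solves the $\#\mathrm P$-hard
problem of counting knapsack solutions.

\section{Conclusions}\label{sec:concl}
The AVaR of the total cost can be minimized in fully polynomial time up to an $\eps$ fraction
of the optimal risk premium. This holds whenever the risk-neutral value is finite, for costs
of either sign and any confidence level. The exponentially long timeout of \cite{CCP} is
replaced by polynomially many linear programs of polynomial size.

We have not optimized the degree of the polynomial, and the programs need high-precision
arithmetic. The computed policies are randomized. We leave open whether deterministic
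policies with the same guarantee can be computed and executed in polynomial time.

\end{document}
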